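# Exact thresholds for response prediction from anonymous networks on unknown manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse blockmodel networks whose score matrices lie on an unknown curve, with a response linear in arclength recorded for a few of them. We ask whether the response can be predicted when the nodes of every network have been relabeled independently. Suppose there are $N$ networks, each with $n$ nodes, $d$ blocks and average degree of order $\delta$. Let $J=2m+1$, where $m$ is the least integer such that at least $d$ rooted trees have at most $m$ edges. For generic curves, a polynomial-time algorithm predicts consistently if $n\delta^2\to\infty$ and $Nn\delta^J\to\infty$. The first condition is necessary for every $d$. The second is necessary for $d\le4$, and for every $d$ when $\delta\gtrsim n^{-1/(J-3)}$. For infinitely many $d$ we find a different exact threshold, set by triangles, just below this range. The exponent $J$ grows like $2\log_{2.956}d$ and is exactly the tree size needed to identify a generic blockmodel.

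## 1 Introduction

Stochastic blockmodels [11] describe a network through a partition of its nodes. The common subspace independent edge (COSIE) model [3] extends them to several networks on the same nodes and summarizes each network by a small score matrix. Acharyya et al. [1] place these matrices on an unknown curve and use isomap to predict a response that is linear in arclength. They prove consistency when degrees grow faster than $\log n$. Related work treats time series of networks [2], limit laws for score matrices [19], and community recovery from very sparse layers [12].

This theory requires knowing which node of one network is which node of another. For connectomes of different animals, that information can be hard to obtain. The algorithm printed in [1] happens not to use it: step 4 of SparseMASE compresses each adjacency matrix by its own singular vectors, and so returns only eigenvalues. The pooled singular vectors were presumably intended. The discrepancy nevertheless raises a question. How much data does prediction need when the networks are *anonymous*, meaning that no node correspondence is available?

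In this article we answer the question for multilayer blockmodels, apart from one range of parameters described in Section 5. Two counts, of edges and of two-edge paths, locate a network on a generic curve. Measuring arclength requires larger trees. These may be absent from almost every network, but they can be pooled over networks with nearby locations. Prediction is therefore possible even when the target consists only of isolated nodes, edges and two-edge paths, whatever the number of blocks.

The closest earlier results concern the method of moments. Bickel, Chen and Levina [4] identify a $d$-block model from trees with up to $d(2d-1)$ edges, and estimate it when degrees are bounded below. The graph pencil method of Gunderson, Bravo-Hermsdorff and Orbanz [9] needs $2d-1$ edges, the best bound for trees known to us; see [8] for general subgraphs. We adapt their pencil and determine the optimal generic size, which for $200$ blocks is $15$ rather than $399$. Moments have also been used to cluster networks without node correspondence [14].

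Section 2 collects definitions, and Section 3 gives the model and the algorithm. Section 4 states the results, and Section 5 discusses their limits. The article is theoretical, and all proofs are in the Appendix.

## 2 Important definitions and results

### 2.1 Preliminaries on blockmodels and tree densities

Fix $d\ge2$ and a positive probability vector $\pi\in\mathbb R^d$. Put $\Pi=\mathrm{diag}(\pi)$ and $\langle x,y\rangle=x^T\Pi y$. A symmetric $d\times d$ matrix $B$ has *degree vector* $u=B\pi$ and *scaled score matrix* $Q=\Pi^{1/2}B\Pi^{1/2}$. The density of a graph $T$ is
$$\tau(T,B)=\sum_{z\in[d]^{V(T)}}\ \prod_{i\in V(T)}\pi_{z_i}\prod_{ii'\in E(T)}B_{z_iz_{i'}}.$$

**Definition 1.** The *branches* of a rooted tree $S$ are the subtrees $S_1,\dots,S_q$ rooted at the children of its root. Set $f_\bullet=\mathbf 1$ for the one-node tree, and
$$f_S=(B\Pi f_{S_1})\circ\cdots\circ(B\Pi f_{S_q}),$$
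where $\circ$ is the entrywise product. Then $\tau(S,B)=\langle\mathbf 1,f_S\rangle$.

**Definition 2.** Let $\mathcal R_i$ be the set of isomorphism classes of rooted trees with at most $i$ edges, and let $r_i=|\mathcal R_i|$. Thus $r_0,r_1,\ldots=1,2,4,8,17,37,85,200,\dots$ Define $m$ by $r_{m-1}<d\le r_m$, and put $J=2m+1$.

| $d$ | 2 | 3–4 | 5–8 | 9–17 | 18–37 | 38–85 | 86–200 |
|---|---|---|---|---|---|---|---|
| $J$ | 3 | 5 | 7 | 9 | 11 | 13 | 15 |

Since $r_i^{1/i}\to\alpha_0\approx2.956$ [15], we have $J=(2+o(1))\log d/\log\alpha_0$.

Let $F$ be the $d\times r_m$ matrix with columns $\Pi^{1/2}f_S$, $S\in\mathcal R_m$. Define
$$G=F^TF,\qquad H=F^TQF,\qquad K=F^T\mathrm{diag}(u)F.$$
Their $(S,T)$ entries are densities of glued trees, as in [9, 13]. For $G$, identify the two roots. For $H$, join them by an edge. For $K$, identify them and attach a leaf. Each glued tree has at most $J$ edges. We measure conditioning by
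$$\gamma(B)=\min\Big\{1,\ \sigma_d(F),\ \min_{a\ne b}|u_a-u_b|\Big\}.$$

### 2.2 Manifold learning by isomap modulo block labels

Anonymous networks give no common numbering of the blocks. We therefore write $[Q,p]$ for a matrix–vector pair taken up to permutation, with the metric
$$d_*([Q,p],[Q',p'])^2=\min_P\big(\|Q-PQ'P^T\|_F^2+\|p-Pp'\|^2\big).$$
Here $P$ ranges over permutation matrices. A blockmodel corresponds to the point $[Q,\sqrt\pi]$.

Isomap [17] joins points at distance less than $\lambda$ and computes the weighted shortest path distances $\hat\Delta_{hk}$. Following [1, 18], it then chooses scalars $z_k$ that globally minimize the raw stress $\sum_{h,k}(|z_h-z_k|-\hat\Delta_{hk})^2$. We apply this last step to a fixed number of points.

## 3 Model and methodology

Let $B:[0,L]\to\mathbb R^{d\times d}$ be a smooth curve of symmetric matrices with positive entries, parametrized so that $\|Q'(t)\|_F=1$. Let $t_1,t_2,\dots$ be i.i.d. with a density on $[0,L]$ bounded away from zero and infinity.

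All networks share one partition into blocks of sizes $n\pi_a$. Thus $\pi$ is rational and $n$ runs through the integers for which $n\pi$ is integral. Given the $t_k$, edges are independent, and network $k$ has block probabilities $\rho B(t_k)$. This is a COSIE model whose scaled score matrices, in the sense of [1], are the $Q(t_k)$. We observe $N$ networks, **each after an independent uniform permutation of its nodes**.

As $n\to\infty$, we assume $N\to\infty$ and $\rho\to0$, and we write $\delta=n\rho$. Only $d$ and $\rho$ are known. Since the scale of $B$ is free, knowing $\rho$ amounts to knowing the order of the sparsity.

For fixed $s\ge3$ we also observe
$$y_k=\alpha+\beta t_k+\epsilon_k,\qquad k\le s,$$
with independent $N(0,\sigma^2)$ errors and $\sigma>0$. Let $\hat y$ be the least squares prediction at $t_{s+1}$ from the true regressors. As in [1], a predictor $\tilde y$ is *consistent* if $\tilde y-\hat y\to0$ in probability.

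Let $\phi(t)=(\langle\mathbf 1,u(t)\rangle,\langle u(t),u(t)\rangle)$ be the densities of the edge and the two-edge path. A model is *regular* if the following hold for some finite nonempty $\mathcal E\subset[0,L]$ and some $c,\nu>0$, where $\ell(t)=\mathrm{dist}(t,\mathcal E)$.

**Assumption 1.** $\|\phi(t)-\phi(t')\|\ge c\,\ell(t)^\nu|t-t'|$ for all $t,t'$.

This allows the plane curve $\phi$ finitely many crossings and cusps.

**Assumption 2.** $\gamma(B(t))\ge c\,\ell(t)^\nu$ for all $t$.

Block degrees may cross, but may not agree identically. Distinct degrees are also required in [9].

**Assumption 3.** The map $\xi(t)=[Q(t),\sqrt\pi]$ is injective.

This is the anonymous counterpart of the injectivity assumed in [1].

The first algorithm converts tree densities into a blockmodel. In both algorithms, an undefined step produces an arbitrary output.

**Algorithm 1 (TreePencil).** The input is an estimate of the density of each tree with at most $J$ edges.

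1. Assemble $\hat G,\hat H,\hat K$.
2. Let $W$ have as columns the top $d$ orthonormal eigenvectors of $\hat G$, each divided by the square root of its eigenvalue.
3. Find orthonormal eigenvectors $o_1,\dots,o_d$ of $W^T\hat KW$, signed so that $\hat p_a=o_a^TW^T\hat Ge_\bullet\ge0$.
4. Return $[\hat Q,\hat p]$, where $\hat Q_{ab}=o_a^TW^T\hat HWo_b$.

For a set $V$ of nodes, let $\hat\tau_V(T)$ be the fraction of injective maps $V(T)\to V$ that send edges to edges, divided by $\rho^{|E(T)|}$. Put $\bar\delta=\min(\delta,1)$ and
$$\eta^2=\frac1{n\bar\delta^2}+\frac1{Nn\bar\delta^J}+\frac1N,\qquad\kappa=\eta^{1/4},$$
$$N^*=\max\{s+1,\lceil\log(1/\eta)\rceil\},\qquad\lambda=(N^*)^{-1/2}.$$

**Algorithm 2 (PredAnonResp).**

1. For each network $k$, compute $x_k$, the empirical densities of the edge and the two-edge path, on its first $\lfloor n/2\rfloor$ nodes. On the remaining nodes compute $w_k$, the empirical densities of all trees with at most $J$ edges.
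2. For each $k\le N^*$, average $w_h$ over the $\lceil\kappa N\rceil$ indices $h>N^*$ whose $x_h$ are nearest to $x_k$. Apply Algorithm 1 to this average $\bar w_k$, obtaining $\hat\xi_k$.
3. Run isomap on $\hat\xi_1,\dots,\hat\xi_{N^*}$ with metric $d_*$ and radius $\lambda$, embedding the first $s+1$ points as $\hat z_1,\dots,\hat z_{s+1}$.
4. Regress $y_k$ on $\hat z_k$ for $k\le s$, and return the fitted value $\tilde y$ at $\hat z_{s+1}$.

For fixed $d$ and $s$, the running time is polynomial in $n$ and $N$.

## 4 Theoretical results

Our results rest on an exact description of the tree size that identifies a blockmodel.

**Theorem 1.** *For every $d\ge2$ and every $\pi$ the following hold.*

*(a) $\gamma(B)>0$ outside the zero set of a nonzero polynomial in $B$.*

*(b) If $\gamma=\gamma(B)>0$ and the input of Algorithm 1 has error at most $\varepsilon\le c\gamma^3$, its output is within $C\varepsilon/\gamma^3$ of $[Q,\sqrt\pi]$. The constants depend only on $\pi$ and a bound on $B$.*

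*(c) For every $B$ there is $v\ne0$ with $\langle v,f_S\rangle=0$ for all $S\in\mathcal R_{m-1}$. For any such $v$, the matrices $B+\theta vv^T$, $\theta\in\mathbb R$, have the same $F$, the same $u$, and the same density of every tree with fewer than $J$ edges.*

Part (a) lets us show that regularity is generic.

**Proposition 1.** *Let $B_0$ be a real-analytic curve on $[0,1]$ of symmetric matrices with positive entries. For almost every pair $(C_0,C_1)$ of sufficiently small symmetric matrices, the curve $B_0(x)+C_0+xC_1$, reparametrized by arclength, satisfies Assumptions 1–3.*

Part (b) shows that pooling recovers score matrices, from which consistent prediction follows.

**Proposition 2.** *Suppose*
$$n\delta^2\to\infty\qquad\text{and}\qquad Nn\delta^J\to\infty.\tag{1}$$
*At every regular model, $N^*\max_{k\le N^*}d_*(\hat\xi_k,\xi(t_k))\to0$ in probability.*

**Theorem 2.** *Under (1), Algorithm 2 is consistent at every regular model.*

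A converse must control all the information in a network, including that carried by the exact block sizes. Let $\mathcal A(B,B')$ be the Hellinger affinity between the laws of one anonymous network under $\rho B$ and under $\rho B'$.

**Proposition 3.** *Let $B,B'$ have entries in $(0,c_0)$ and the same density of every tree with fewer than $j$ edges, where $j\ge2$. If $\delta\to0$, then for large $n$,*
$$\mathcal A(B,B')\ge e^{-Cn\delta^j}-C(\delta^2+\rho).$$
*If also $B\pi=B'\pi$, then $\delta^2$ may be replaced by $\delta^3$. The constant depends only on $\pi,c_0,j$.*

**Theorem 3.** *The following hold even if $\pi$ is known.*

*(a) Suppose $\liminf n\delta^2<\infty$. For any $N$, no predictor is consistent at a model whose edge density $\phi_1(t)$ is not monotone, even if the curve is known.*

*(b) Suppose $n\delta^2\to\infty$ and $\liminf N(n\delta^J+\delta^3)<\infty$. Every regular model has an arbitrarily small smooth perturbation, also regular, such that no predictor is consistent at both.*

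Together these give the main result.

**Corollary 1.** *Suppose $d\le4$, or $\liminf n\delta^{J-3}>0$. A predictor consistent at all regular models exists if and only if (1) holds.*

For example, take four blocks and $\delta=n^{-2/5}$. With probability tending to one, no component of the target network has more than two edges. Its response can be predicted exactly when $N/n\to\infty$.

The same tools settle estimation from a single network.

**Corollary 2.** *For any $d\ge2$, one network admits an estimator of $[Q,\sqrt\pi]$ that is consistent at every entrywise positive $B$ with $\gamma(B)>0$ if and only if $n\delta^J\to\infty$.*

Thus the manifold and the auxiliary networks lower the critical degree from $n^{-1/J}$ to $n^{-1/2}$, which does not depend on $d$.

Finally, the term $\delta^3$ in Theorem 3 cannot be removed. When $d=r_{m-1}+1$, let $F_-$ be the $d\times(d-1)$ submatrix of $F$ indexed by $\mathcal R_{m-1}$. Let $\gamma'$ be the minimum of $\gamma$ and the absolute values of the maximal minors of $F_-$. Call a regular model *strongly regular* if Assumption 2 holds for $\gamma'$.

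**Theorem 4.** *Let $d=r_{m-1}+1\ge5$, that is, $d\in\{5,9,18,38,\dots\}$. Strong regularity is generic in the sense of Proposition 1. If*
$$n^{-1/(J-4)}\lesssim\delta\lesssim n^{-1/(J-3)},$$
*a predictor consistent at all strongly regular models exists if and only if $N\delta^3\to\infty$.*

## 5 Discussion

Anonymous prediction has two separate requirements. Each network needs many two-edge paths to be located on the curve. The collection as a whole needs many $J$-edge trees, or in some cases triangles, for the curve to be measured.

For $d\ge5$ and $n^{-1/2}\ll\delta\ll n^{-1/(J-3)}$, the required number of networks lies between $\delta^{-3}$ and $(n\delta^J)^{-1}$. We have determined it there only in the cases of Theorem 4. Our guarantees are pointwise and asymptotic for fixed $d$, and the pencil may be badly conditioned in practice. Curves with identically equal block degrees, including those simulated in [1], are not regular: their tree densities reveal only the edge density.

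## References

1. A. Acharyya, J. Arroyo Relión, M. Clayton, M. Zlatic, Y. Park, C. E. Priebe. Consistent response prediction for multilayer networks on unknown manifolds. arXiv:2405.03225.
2. A. Acharyya, F. Sanna Passino, M. W. Trosset, C. E. Priebe. Convergence guarantees for response prediction for latent structure network time series. arXiv:2501.08456.
3. J. Arroyo et al. Inference for multiple heterogeneous networks with a common invariant subspace. *JMLR* 22 (2021).
4. P. J. Bickel, A. Chen, E. Levina. The method of moments and degree distributions for network models. *Ann. Statist.* 39 (2011).
5. E. Bierstone, P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67 (1988).
6. D. Burago, Y. Burago, S. Ivanov. *A Course in Metric Geometry*. AMS, 2001.
7. P. Diaconis, D. Freedman. Finite exchangeable sequences. *Ann. Probab.* 8 (1980).
8. A. Grzesik, D. Král', O. Pikhurko. Forcing generalized quasirandom graphs efficiently. arXiv:2303.04041.
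9. L. M. Gunderson, G. Bravo-Hermsdorff, P. Orbanz. The graph pencil method: mapping subgraph densities to stochastic block models. arXiv:2402.00188.
10. A. Hirschowitz. La méthode d'Horace pour l'interpolation à plusieurs variables. *Manuscripta Math.* 50 (1985).
11. P. Holland, K. Laskey, S. Leinhardt. Stochastic blockmodels: first steps. *Social Networks* 5 (1983).
12. J. Lei, A. R. Zhang, Z. Zhu. Computational and statistical thresholds in multi-layer stochastic block models. arXiv:2311.07773.
13. L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.
14. S. S. Mukherjee, P. Sarkar, L. Lin. On clustering network-valued data. *NeurIPS* (2017).
15. R. Otter. The number of trees. *Ann. of Math.* 49 (1948).
16. A. J. Stam. Distance between sampling with and without replacement. *Statist. Neerlandica* 32 (1978).
17. J. Tenenbaum, V. de Silva, J. Langford. A global geometric framework for nonlinear dimensionality reduction. *Science* 290 (2000).
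18. M. W. Trosset, G. Buyukbas. Rehabilitating Isomap: Euclidean representation of geodesic structure. arXiv:2006.10858.
19. R. Zheng, M. Tang. Limit results for distributed estimation of invariant subspaces in multiple networks inference and PCA. arXiv:2206.04306.

## 6 Appendix

### 6.1 Notations

The positive constants $c,C$ may change between lines and do not depend on $n$. We write $\sigma_d$ for the $d$th singular value and $e_\bullet$ for the coordinate vector of the one-node tree. The block labels $z_1,\dots,z_n$ of an anonymous network form a uniformly random sequence with counts $n\pi$.

The affinity of two laws with densities $\psi,\psi'$ is
$$\mathcal A=\int\sqrt{\psi\psi'}=1-\tfrac12\int(\sqrt\psi-\sqrt{\psi'})^2.$$
It is multiplicative over products and cannot decrease when data are discarded. The two laws can be coupled to agree with probability at least $\mathcal A^2/2$.

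### 6.2 Proofs

**Lemma 1.** *If $d\le r_i$, then for any positive weights $\pi$, not necessarily summing to one, some real symmetric $B$ makes $\{f_S:S\in\mathcal R_i\}$ span $\mathbb R^d$.*

**Proof.** We induct on $i$, placing new blocks on a hyperplane as in the Horace method [10]. The case $i=0$ is trivial, and the case $d\le r_{i-1}$ follows from the induction hypothesis. Otherwise put $r=r_{i-1}$ and $q=d-r$.

Choose $B_0$ on the first $r$ blocks so that $F_0=(f_T)_{T\in\mathcal R_{i-1}}$ is invertible. After a small perturbation, all degrees of $B_0$ are nonzero. For $X\in\mathbb R^{q\times r}$ set
$$B(X)=\begin{pmatrix}B_0&X^T\\X&0\end{pmatrix},\qquad Y_{bT}=(B(X)\Pi f_T)_{r+b}\quad(b\le q,\ T\in\mathcal R_{i-1}),$$
where $f_T$ is computed from $B(X)$. The map $X\mapsto Y$ vanishes at zero and has invertible derivative $X\mapsto X\,\mathrm{diag}(\pi_1,\dots,\pi_r)F_0$. Hence every small $Y$ is attained by a small $X$.

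For $S\in\mathcal R_i$, the entry $(f_S)_{r+b}$ is the product of $Y_{bT}$ over the branches $T$ of $S$. Distinct trees give distinct monomials. Exactly $r$ trees in $\mathcal R_i$ have a branch $\bullet$, and their vectors are $u\circ f_T$, $T\in\mathcal R_{i-1}$. Choose $q$ of the other $r_i-r$ trees. Their $q\times q$ determinant on the new blocks does not involve any $Y_{b\bullet}$. It is a nonzero polynomial, since distinct permutations contribute distinct monomials.

Take a small $Y$ at which this determinant is nonzero and every $Y_{b\bullet}=0$. The vectors $u\circ f_T$ then vanish on the new blocks. By continuity they are independent on the old blocks. The $d$ chosen vectors thus form an invertible block triangular matrix. ∎

**Lemma 2.** *Let $V$ be a fixed set of at least $\lfloor n/2\rfloor$ nodes of an anonymous network with block probabilities $\rho B$. For a fixed graph $T$, the difference $\mathbb E[\hat\tau_V(T)\mid z]-\tau(T,B)$ has $L^2$ norm at most $Cn^{-1/2}$. The conditional variance is at most $C/(n\bar\delta^e)$ for a tree with $e$ edges, and at most $C/\bar\delta^3$ for the triangle.*

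**Proof.** Up to $O(1/n)$, the conditional mean is the density computed with the block proportions of $V$. These are within $Cn^{-1/2}$ of $\pi$ in $L^2$.

Given $z$, edge-disjoint copies of $T$ are independent. Pairs of copies sharing $e'\ge1$ edges and $v'$ nodes contribute at most $Cn^{-v'}\rho^{-e'}$ to the variance. For a tree, $v'\ge e'+1$. For the triangle, $(v',e')$ is $(2,1)$ or $(3,3)$. ∎

The next lemma refines the classical comparison of sampling with and without replacement [7, 16].

**Lemma 3.** *For $M\le n_0=\lfloor n/2\rfloor$, the density of $(z_1,\dots,z_M)$ with respect to $\pi^{\otimes M}$ is $\Lambda_M=1+U+R$, where*
$$U=\sum_{i<i'\le M}\frac{1-\mathbf 1\{z_i=z_{i'}\}/\pi_{z_i}}{n-1}.$$
*Under $\pi^{\otimes M}$, the summands of $U$ are orthogonal, $\mathbb EU^4\le C(M/n)^4$, and $\mathbb ER^2\le C(M/n)^3$.*

**Proof.** If $\mathbf n$ is the vector of label counts among the first $n_0$ nodes, then
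$$\Lambda_{n_0}=\frac{\mathbb P(\mathrm{Mult}(n-n_0,\pi)=n\pi-\mathbf n)}{\mathbb P(\mathrm{Mult}(n,\pi)=n\pi)}\le C.$$
Indeed, by Stirling's formula the numerator is at most $Cn^{-(d-1)/2}$ and the denominator is at least $cn^{-(d-1)/2}$.

Write the orthogonal Hoeffding decomposition as $\Lambda_{n_0}=\sum_{I\subseteq[n_0]}\Lambda^I$. By symmetry $\mathbb E(\Lambda^I)^2=c_{|I|}$, so $\sum_l\binom{n_0}lc_l\le C$. Conditioning gives $\Lambda_M=\sum_{I\subseteq[M]}\Lambda^I$. The singleton terms vanish, and computing $\Lambda_2-1$ shows that the pair terms are the summands of $U$. Since $\binom Ml\le(M/n_0)^l\binom{n_0}l$,
$$\mathbb ER^2=\sum_{l\ge3}\binom Mlc_l\le C(M/n)^3.$$
Finally, each summand of $U$ is $O(1/n)$. A product of four has mean zero unless every index occurs at least twice, which leaves $O(M^4)$ products. ∎

**Proof of Theorem 1.** (a) The polynomial
$$D(B)=\det(FF^T)\prod_{a<b}(u_a-u_b)^2$$
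is nonzero by Lemma 1, and it vanishes exactly when $\gamma(B)=0$.

(b) Weyl's inequality gives $\|W\|^2\le2/\gamma^2$. Since $W^T\hat GW=I$, the square matrix $FW$ satisfies $\|(FW)^TFW-I\|\le C\varepsilon/\gamma^2$. It is therefore within $C\varepsilon/\gamma^2$ of its orthogonal polar factor $O$. Consequently
$$W^T\hat KW,\qquad W^T\hat HW,\qquad W^T\hat G$$
are within $C\varepsilon/\gamma^2$ of $O^T\mathrm{diag}(u)O$, $O^TQO$ and $O^TF$, respectively.

The degrees are $\gamma$-separated. By the Davis–Kahan theorem, after reordering, $o_a$ is within $C\varepsilon/\gamma^3$ of $\pm O^Te_a$. Since $Fe_\bullet=\sqrt\pi$ is positive, step 3 selects the plus sign. Substitution into $\hat p$ and $\hat Q$ proves the bound.

(c) The vector $v$ exists because $r_{m-1}<d$. For $S\in\mathcal R_{m-1}$ we have $(B+\theta vv^T)\Pi f_S=B\Pi f_S$. By induction on size, $f_T$ is unchanged whenever all branches of $T$ lie in $\mathcal R_{m-1}$. This covers $\mathcal R_m$, hence $F$ and $u$.

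A tree with at most $2m$ edges has a centroid, whose removal leaves components with at most $m$ nodes. Rooted there, it has all its branches in $\mathcal R_{m-1}$, so its density is unchanged. ∎

**Proof of Proposition 1.** Almost every $C_1$ avoids the null set $-B_0'([0,1])$. The speed is then nonzero, and we may check the assumptions in the parameter $x$.

For almost every $C_0$ we have $D(B(0))\ne0$. The analytic function $D(B(x))$ then has finitely many zeros, each of finite order. Put them in $\mathcal E$. Since $D\le C\gamma$ along the curve, Assumption 2 follows.

For $x\ne x'$, the map $(C_0,C_1)\mapsto(B(x),B(x'))$ is an affine bijection. For each permutation $P$, the equation $B(x)=PB(x')P^T$ therefore defines a submanifold of codimension $d(d+1)/2\ge3$ in the variables $(x,x',C_0,C_1)$. Its projection to $(C_0,C_1)$ is null. This gives Assumption 3.

The map $B\mapsto(\langle\mathbf 1,u\rangle,\langle u,u\rangle)$ is a submersion wherever $u$ is not a multiple of $\mathbf 1$. By parametric transversality, for almost every $(C_0,C_1)$ the solutions of $\phi(x)=\phi(x')$ with $x\ne x'$ and $D(B(x))\ne0$ are isolated. In particular $\phi$ is nonconstant, so it has finite fibers and finitely many critical points. The analytic map
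$$\Psi(x,x')=\frac{\phi(x)-\phi(x')}{x-x'},$$
extended by $\phi'$ on the diagonal, thus has a countable zero set $Z\subset[0,1]^2$. A countable compact semianalytic set is finite. Łojasiewicz's inequality [5] gives $\|\Psi\|\ge c\,\mathrm{dist}(\cdot,Z)^\nu$ on the square, or a positive lower bound if $Z$ is empty. Adding $0$ and the first coordinates of $Z$ to $\mathcal E$ gives Assumption 1. ∎

**Proof of Proposition 2.** By (1), $\eta\to0$. Also $\kappa\ge N^{-1/8}$ and $N^*=O(\log N)$.

Let $\boldsymbol\tau(t)$ be the vector of densities under $B(t)$ of trees with at most $J$ edges. Let $\mathcal F$ be generated by all the $t_k$, all block labels, and all the $x_k$. Put
$$\zeta_k=\|x_k-\phi(t_k)\|+\|\mathbb E[w_k\mid\mathcal F]-\boldsymbol\tau(t_k)\|.$$
Lemma 2 gives $\mathbb E\zeta_k\le C\eta$. The following hold with probability tending to one.

1. We have $\max_{k\le N^*}\zeta_k\le\kappa$ and $\sum_{h\le N}\zeta_h\le N\kappa^2$, by Markov's inequality. The average of any $\lceil\kappa N\rceil$ of the $\zeta_h$ is then at most $\kappa$.
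2. Every $t\in[0,L]$ is within $C\kappa$ of at least $\lceil\kappa N\rceil$ points $t_h$ with $h>N^*$, by the Dvoretzky–Kiefer–Wolfowitz inequality.
3. We have $\min_{k\le N^*}\ell(t_k)\ge(N^*)^{-2}$, by a union bound.
4. We have $\max_{k\le N^*}\|\bar w_k-\mathbb E[\bar w_k\mid\mathcal F]\|\le\kappa$. Indeed, given $\mathcal F$ the neighbors are fixed and their $w_h$ are independent. By Lemma 2 each average has variance at most $C\eta^2/\kappa$, so the failure probability is at most $CN^*\eta^2/\kappa^3$.

Fix $k\le N^*$. By items 1 and 2, some set of $\lceil\kappa N\rceil$ indices $h>N^*$ has average $\|x_h-x_k\|$ at most $C\kappa$. The nearest neighbors minimize this average. By item 1, their average $\|\phi(t_h)-\phi(t_k)\|$ is also at most $C\kappa$.

Assumption 1 and item 3 now bound their average $|t_h-t_k|$ by $C\kappa(N^*)^{2\nu}$. Since $\boldsymbol\tau$ is Lipschitz, items 1 and 4 give
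$$\|\bar w_k-\boldsymbol\tau(t_k)\|\le C\kappa(N^*)^{2\nu}.\tag{2}$$
Assumption 2 and Theorem 1(b) yield $d_*(\hat\xi_k,\xi(t_k))\le C\kappa(N^*)^{8\nu}$. The claim follows because $\kappa$ times any fixed power of $N^*$ tends to zero. ∎

**Proof of Theorem 2.** The curve $\xi$ is 1-Lipschitz. Permutation orbits are finite, so for fixed $t$ and sufficiently close $t'$,
$$d_*(\xi(t),\xi(t'))=\|Q(t)-Q(t')\|_F.$$
Thus $\xi$ has metric speed one. The length of a Lipschitz curve is the integral of its metric speed [6], so $\xi$ has length $t'-t$ on $[t,t']$.

Put $\varepsilon=\max_{k\le N^*}d_*(\hat\xi_k,\xi(t_k))$. With probability tending to one, $\varepsilon<\lambda/4$ and consecutive points among $t_1,\dots,t_{N^*}$ are less than $\lambda/2$ apart. Fix $h,k\le s+1$ with $t_h<t_k$. The path through consecutive points gives
$$\hat\Delta_{hk}\le t_k-t_h+2N^*\varepsilon.$$

Conversely, $\xi^{-1}$ is uniformly continuous by Assumption 3 and compactness. Every edge of the isomap graph therefore changes the parameter by at most some $\omega_n\to0$. Fix a partition $t_h=b_0<\dots<b_q=t_k$. On a shortest path from $h$ to $k$, the first vertex with parameter at least $b_i$ has parameter within $\omega_n$ of $b_i$, and these vertices occur in order. Hence
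$$\hat\Delta_{hk}\ge\sum_{i=1}^qd_*(\xi(b_{i-1}),\xi(b_i))-2q\omega_n-2N^*\varepsilon.$$
Apply Proposition 2 and then refine the partition. This proves $\hat\Delta_{hk}\to|t_h-t_k|$ in probability.

The minimal raw stress is at most the stress of $(t_1,\dots,t_{s+1})$, which tends to zero. Thus $|\hat z_h-\hat z_k|\to|t_h-t_k|$. Products of centered regressors are linear functions of their squared pairwise distances. The least squares prediction is therefore continuous in these distances when $t_1,\dots,t_s$ are not all equal, which holds almost surely. ∎

**Proof of Proposition 3.** Generate the network by thinning. Draw an Erdős–Rényi graph $\Gamma$ with edge probability $c_0\rho$, independent of $z$, and retain its edge $ii'$ with probability $B_{z_iz_{i'}}/c_0$. Let $Y$ record the retained edges. Revealing $\Gamma$ can only decrease the affinity, so $\mathcal A(B,B')$ is at least the expected affinity of the laws of $Y$ given $\Gamma$.

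Let $M$ count the nonisolated nodes of $\Gamma$, and let $M_2$ count the nodes in components with at least two edges. Then $M$ is at most twice the number of edges, and $M_2$ is at most three times the number of two-edge paths. Counting gives
$$\mathbb E\frac{M^2}{n^2}\le C(\delta^2+\rho),\qquad\mathbb E\frac{M^3}{n^3}+\mathbb E\frac{M+MM_2}{n^2}\le C(\delta^3+\rho).\tag{3}$$

Call $\Gamma$ *good* if $M\le n_0$ and every component is a tree with fewer than $j$ edges. By Harris's inequality, the probability of containing no tree with $j$ edges is at least
$$(1-(c_0\rho)^j)^{Cn^{j+1}}\ge e^{-Cn\delta^j}.$$
A cycle occurs with probability at most $\sum_{l\ge3}(c_0\delta)^l\le C\delta^3$. Together with (3) and Markov's inequality, this gives
$$\mathbb P(\Gamma\text{ is good})\ge e^{-Cn\delta^j}-C(\delta^3+\rho).\tag{4}$$

Fix a good $\Gamma$, and first give its $M$ nonisolated nodes i.i.d. labels with law $\pi$. A specified set of $e$ edges is retained with probability $c_0^{-e}$ times the product of the densities of its components. By inclusion–exclusion, $Y$ has the same law $\mu$ under $B$ and $B'$. The true laws of $Y$ have $\mu$-densities
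$$\psi=\mathbb E_B[\Lambda_M\mid Y],\qquad\psi'=\mathbb E_{B'}[\Lambda_M\mid Y],$$
where the expectations use i.i.d. labels. Jensen's inequality and Lemma 3 give
$$\int(\sqrt\psi-\sqrt{\psi'})^2d\mu\le4\,\mathbb E(\Lambda_M-1)^2\le C(M/n)^2.$$
With (3) and (4), this proves the first claim.

Now suppose $B\pi=B'\pi=u$. Write $U=U_1+U_2$, where $U_1$ collects pairs of nodes in two different single-edge components. Under i.i.d. labels, components remain independent given $Y$. An endpoint of a single-edge component has posterior law proportional to $\pi_au_a$ if the edge is retained, and to $\pi_a(c_0-u_a)$ otherwise. Hence
$$\mathbb E_B[U_1\mid Y]=\mathbb E_{B'}[U_1\mid Y].$$
The sum $U_2$ has at most $M+MM_2$ orthogonal terms of size $O(1/n)$. Therefore
$$\int(\psi-\psi')^2d\mu\le C(\mathbb EU_2^2+\mathbb ER^2)\le C\Big(\frac{M+MM_2}{n^2}+\frac{M^3}{n^3}\Big).$$
Moreover, $\mu(\psi<1/2)\le4^4\mathbb EU^4+4^2\mathbb ER^2\le C(M/n)^3$. Use the pointwise inequality
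$$(\sqrt\psi-\sqrt{\psi'})^2\le2(\psi-\psi')^2+\mathbf 1\{\psi<1/2\},$$
average over good $\Gamma$, and apply (3) and (4). ∎

**Proof of Theorem 3.** In each part, pass to a subsequence on which the stated quantity is bounded, so that $\delta\to0$. The least squares slope $\hat\beta$ from the true regressors is almost surely nonzero, and its law does not depend on $n$.

(a) Since $\phi_1$ is not monotone, Sard's theorem supplies a regular value attained twice. Hence there is a diffeomorphism $\iota$ between two disjoint intervals with $\phi_1\circ\iota=\phi_1$.

Suppose $\tilde y$ is consistent. Along a further subsequence,
$$\mathbb E\big[\min(|\tilde y-\hat y|,1)\mid t_{s+1}=t\big]\to0$$
for almost every $t$. Choose $t$ so that this holds at both $t$ and $\iota(t)$.

By Proposition 3 with $j=2$, the target networks at these two values can be coupled to agree with probability at least $c$. Take all other variables to be identical and independent of this coupling. When the targets agree, $\tilde y$ is the same, while $\hat y$ differs by $\hat\beta(\iota(t)-t)$. This is a contradiction.

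(b) Choose a compact interval $I\subset(0,L)\setminus\mathcal E$ on which $\{f_S:S\in\mathcal R_{m-1}\}$ has constant rank. After shrinking $I$, choose a smooth nonzero $v(t)$ as in Theorem 1(c). For a nonzero smooth bump function $\chi$ supported inside $I$, set
$$B_\theta(t)=B(t)+\theta\chi(t)v(t)v(t)^T.$$
For small $\theta$, the entries remain positive and the speed remains nonzero. The functions $F,u,\phi$ are unchanged, so Assumptions 1 and 2 survive reparametrization by arclength. If two distinct parameters gave the same blockmodel, they would have the same $\phi$. Both would then lie in $\mathcal E$ by Assumption 1, and there $B_\theta=B$. Thus Assumption 3 also survives.

We next show that the length changes. Write $Q_\theta=Q+\theta X$. Since $\langle v,\mathbf 1\rangle=0$, we have $X\sqrt\pi=0$ and hence $X'\sqrt\pi=0$. On $I$, Assumption 1 gives $\phi'\ne0$, so $Q'\sqrt\pi=\Pi^{1/2}u'\ne0$. Thus $Q'$ and $X'$ are linearly independent on the nonempty open set where $X'\ne0$. The function
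$$\Delta(\theta)=\int_0^L\|Q'+\theta X'\|_F\,dt-L$$
is therefore strictly convex, and it has at most two zeros. Fix an arbitrarily small $\theta$ with $\Delta(\theta)\ne0$.

In the second model, use the points $B_\theta(t_k)$, their arclength coordinates as regressors, and the same regression parameters and errors. Its design density is again bounded away from zero and infinity.

Since $n\delta^2\to\infty$, we have $\rho=o(\delta^3)$. Given the $t_k$, Theorem 1(c) and Proposition 3 show that each pair of corresponding networks has affinity at least $1-C/N$. All $N$ networks can therefore be coupled to agree with conditional probability at least $c$.

With fixed positive probability, $t_1,\dots,t_s$ lie to the left of $I$ and $t_{s+1}$ lies to its right. The responses then agree, while the two values of $\hat y$ differ by $\hat\beta\Delta(\theta)$. No predictor can be consistent at both models. ∎

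**Proof of Corollary 1.** Sufficiency is Theorem 2. By Proposition 1 some regular curve has nonmonotone edge density, so Theorem 3(a) forces $n\delta^2\to\infty$. Under either hypothesis we then have $\delta^3=O(n\delta^J)$, since $d\le4$ means $J\in\{3,5\}$. Theorem 3(b) now forces $Nn\delta^J\to\infty$. ∎

**Proof of Corollary 2.** Sufficiency follows from Lemma 2 and Theorem 1(b). Suppose instead that $n\delta^J$ is bounded along a subsequence. Take $B'=B+\theta vv^T$ from Theorem 1(c), with $\theta$ small and $B'$ not a permutation of $B$. Then $\gamma(B')=\gamma(B)$, and Proposition 3 keeps the affinity bounded away from zero. No estimator is consistent at both. ∎

**Proof of Theorem 4.** The minor of $F_-$ omitting row $a$ is a nonzero polynomial: set row and column $a$ of $B$ to zero and apply Lemma 1 to the other blocks. Multiplying $D$ by the squared minors in the proof of Proposition 1 proves genericity.

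Here $m\ge3$ and $J\ge7$. The hypotheses give $n\delta^2\to\infty$ and $n\delta^J\lesssim\delta^3\lesssim n\delta^{J-1}$. Necessity follows from Theorem 3(b), whose perturbation preserves $F$ and hence strong regularity.

For sufficiency, we reconstruct the blockmodel from the triangle and the trees with at most $2m$ edges. Put $g=B\Pi u$. These trees supply
$$F^TF,\qquad F_-^TQF,\qquad F_-^T\mathrm{diag}(u)F,\qquad F_-^T\mathrm{diag}(g)F_-.$$
The first matrix determines $F$ up to an orthogonal change of coordinates. Choose coordinates whose last basis vector is a unit vector $\omega$ orthogonal to the columns of $F_-$. In these coordinates write
$$\mathrm{diag}(u)=\begin{pmatrix}A&a\\a^T&x\end{pmatrix},\quad\mathrm{diag}(g)=\begin{pmatrix}E&b\\b^T&y\end{pmatrix},\quad Q=\begin{pmatrix}Q_0&h\\h^T&q\end{pmatrix}.$$
The other three matrices determine $A,a,E,Q_0,h$.

The entries of $\omega$ in the original coordinates are proportional to the signed minors of $F_-$, so none vanishes. The vectors $\mathbf 1,u,u\circ u,g$ are the $f_S$ with $S\in\mathcal R_2\subseteq\mathcal R_{m-1}$, so they are independent. Their entrywise products with $\omega$ are therefore independent, with least singular value at least $c\gamma'^2$. Projecting away from $\omega$ shows that $a,Aa,b$ are independent.

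Write $b=b_\perp+\mu a$ with $b_\perp\perp a$. The two diagonal matrices commute, which gives
$$(AE-EA)a=\|a\|^2b_\perp,\qquad Ab_\perp-Ea=x\,b_\perp-\mu Aa+(x\mu-y)a.$$
The first equation determines $b_\perp$. The second expands a known vector in three known independent vectors, and so determines $x$.

The triangle density is
$$\mathrm{tr}\,Q^3=\mathrm{tr}\,Q_0^3+3h^TQ_0h+3\|h\|^2q+q^3.$$
It is strictly increasing in $q$, and its values at $q,q'$ differ by at least $|q-q'|^3/4$. It therefore determines $q$. Steps 3 and 4 of Algorithm 1, applied to the recovered matrices, now return $[Q,\sqrt\pi]$.

This reconstruction is stable. Suppose the input has error $\varepsilon$, smaller than a sufficiently high power of $\gamma'$ times a small constant. The proof of Theorem 1(b) gives $F$ within $C\varepsilon/\gamma^2$, up to an orthogonal matrix. Every divisor and relevant least singular value above is at least $c\gamma'^{\,C}$. Solving the linear equations by least squares and the cubic exactly thus gives error at most $C\varepsilon^{1/3}\gamma'^{-C}$.

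In Algorithm 2, use these counts and this reconstruction, and replace the middle term of $\eta^2$ by $1/(N\delta^3)$. By Lemma 2, every count has conditional variance at most $C/\delta^3$, so (2) still holds. Since $\kappa^{1/3}$ times any fixed power of $N^*$ tends to zero, the conclusion of Proposition 2 holds as well. The proof of Theorem 2 then applies unchanged. ∎
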